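\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pb}{\bar p}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A Friedgut Type Theorem for Regular Random Formulas and Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider strictly regular random $k$-CNF formulas, and random regular graphs
and $k$-uniform hypergraphs, of fixed degree and with no variable repeated in a
clause. Rathi, Aurell, Rasmussen and Skoglund pointed out that the regular model
lacks a counterpart of Friedgut's theorem, which in the uniform model turns
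positive probability into high probability. We prove such a counterpart. It covers
every increasing property that is invariant under renaming and negating variables,
and it says that short cycles are the only obstruction.

Suppose that the property has probability at least $\delta$ at degree $r\ge2$,
given the number of cycles of each type up to a length of order $\ln(1/\delta)$.
Then, for large $n$, it has probability at least $1-\delta$ at degree $r+s$, given
any fixed cycle counts that are at least as large. For graphs of even order one can
take $s=1$. For general $k$, the statement holds with $s=1$ exactly when $r+1$
exceeds the threshold for perfect matchings, which is about $e^{k-1}$. It holds with
some $s=O(k\ln k)$ for all $r\ge s$. For every $k$ and every degree at least two, it
also holds when the sparser formula is obtained by deleting an arbitrarily small
fixed fraction of the clauses at random. For colourability, and for satisfiability
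and Not-All-Equal satisfiability with $k\ge3$, we remove the conditioning on cycle
counts.
\end{abstract}

\section{Regular Formulas and Monotone Properties}

Fix $k\ge2$ and $b\in\{1,2\}$. There are $n$ variables with $b$ literals each, and
we put $\nu=bn$. A \emph{clause} is a multiset of $k$ literals, and a
\emph{formula} is a multiset of clauses. For $b=2$ the literals of $x$ are $x$ and
$\bar x$, and we obtain $k$-CNF formulas. For $b=1$ we obtain $k$-uniform
hypergraphs, which are graphs if $k=2$. As in \cite{BDIS05}, a formula is
\emph{simple} if no variable occurs twice in a clause. A \emph{property} is a set of
formulas that is closed under renaming the variables and under exchanging the
literals of a variable. It may depend on $n$ in any way. It is \emph{increasing} if
it is closed under adding clauses, and \emph{decreasing} if its complement is
increasing. We write $h$ for the binary entropy in nats, $\kl(x,p)$ for the binary
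relative entropy, and $\pb=1-p$.

The strictly regular random formula $\Phi_d$ of degree $d$ is generated as follows.
Every literal gets $d$ \emph{clones}, and each of $m=d\nu/k$ clauses gets $k$
\emph{slots}. The $N=d\nu$ slots are then filled by a uniformly random bijection
from slots to clones. All degrees are fixed, and $n$ tends to infinity through
values for which the formulas under discussion exist.

We view a formula as a bipartite multigraph on variables and clauses, with one edge
for each slot. The \emph{length} of a cycle is its number $\ell$ of variables. At
the $i$th variable of a cycle put $\eta_i=1$ if the two edges use the same literal,
and $\eta_i=0$ otherwise. The \emph{type} $\tau$ of the cycle is the class of the
word $\eta$ under rotation and reflection. For $b=1$ there is just one type of each
length. Let $c_L(\Phi)$ be the vector that counts the cycles of each type of length
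at most $L$. An \emph{$L$-profile} is a vector of non-negative integers, indexed by
these types, that vanishes on the types of length one. Thus $\Phi$ is simple exactly
when $c_L(\Phi)$ is a profile. Profiles are ordered coordinatewise.

The second moment method usually proves that a random formula is satisfiable with
uniformly positive probability (w.u.p.p.). In the uniform model, Friedgut's theorem
\cite{Fri99} upgrades this to high probability (w.h.p.) at a slightly smaller
density. The theorem applies to all monotone properties: a threshold can be coarse
only because of small subformulas. Its proof needs a product measure. Rathi, Aurell,
Rasmussen and Skoglund \cite{RARS10} carried out the second moment method for the
regular model of \cite{BDIS05}, noted that no Friedgut type result was known there,
and assumed the upgrade. For the same reason, Coja-Oghlan and Panagiotou obtained
only assignments that satisfy a $1-o(1)$ fraction of the clauses of a regular
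formula \cite[Remark~A.2]{CoP16}. The recent solution of the threshold problem for
$k$-SAT \cite{Car26,AcV26} concerns the uniform model.

In regular models the upgrade has been obtained one problem at a time. The usual
tool is small subgraph conditioning \cite{RoW94,Jan95}, which was used for $k$-SAT
in \cite{CoW18} and for colouring in \cite{KPW10,CEH16}. Ding, Sly and Sun
\cite{DSS16} developed a separate variance argument for Not-All-Equal (NAE)
satisfiability. These methods need a random variable that counts witnesses of the
property and whose second moment can be controlled. Contiguity of a regular graph
with a union of sparser regular graphs \cite{Jan95,Wor99} applies to all properties,
but it does not turn positive probability into high probability. To our knowledge,
no sharp threshold theorem for general monotone properties was available at constant
degree.

We prove such a theorem. It compares $\Phi_d$ with a sparser formula $\Theta$ in
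either of two settings.
\begin{description}
\item[Degree setting.] Here $\Theta=\Phi_r$ and $d=r+s$, where $r\ge2$ and
$1\le s\le r$. With $p=s/d$, we require at least one of
\begin{align}
p\ln(1/p)&>(k-1)\,\pb\ln(1/\pb), \tag{A}\\
s\ln(d/s)&\ge C_0\,k\ln(s+1), \tag{B}
\end{align}
where $C_0$ is an absolute constant fixed in Lemma~\ref{lem:dom}.
\item[Deletion setting.] Here $d\ge2$ and $0<p<1$ are arbitrary, and $\Theta$ is
obtained by deleting each clause of $\Phi_d$ independently with probability $p$.
\end{description}
Condition (A) holds whenever $d\ge s\,e^{k-1}$. For graphs it thus allows $s=1$ for
all $r\ge2$. Condition (B) holds for a suitable $s=O(k\ln k)$ and all $r\ge s$.

Our main result, Theorem~\ref{thm:main}, is that in both settings
\begin{equation}\label{eq:main}
\prob\big(\Theta\in\cB\mid c_L(\Theta)=a\big)\ge\delta
\quad\Longrightarrow\quad
\prob\big(\Phi_d\in\cB\mid c_L(\Phi_d)=a'\big)\ge1-\delta
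\end{equation}
for every increasing property $\cB$. Here $L$ is fixed and at least a constant times
$\ln(2/\delta)$, the profiles $a\le a'$ are fixed, and $n$ is large. In particular,
a decreasing property that holds w.u.p.p.\ for simple $\Phi_d$ holds with
probability close to one for $\Theta$ conditioned on large girth. For $s=1$,
condition (A) is also necessary. In Theorem~\ref{thm:csp} we remove the girth
condition for colourability, satisfiability and NAE-satisfiability. This gives the
upgrade assumed in \cite{RARS10} for strictly regular formulas, at the price of
passing from $\Phi_d$ to $\Theta$.

The proof counts the copies of $\Theta$ inside $\Phi_d$ that have the property. We
cannot compute the variance of this count, because nothing is known about $\cB$.
Instead we show that the count changes little, on average, when two slots are
transposed. It is therefore close to a polynomial of bounded degree, and a symmetric
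polynomial of bounded degree sees only the short cycles of a regular formula. The
main estimate is a constant bound on the operator norm of the second moment matrix
of a random regular subformula, suitably centred. We derive it in the next section.

\section{Second Moment of Regular Subformulas}

From now on $\Phi=\Phi_d$ denotes both the bijection and the formula. A vector
$\omega\in\{0,1\}^m$ \emph{marks} a set of clauses, and $\Phi\setminus\omega$ is the
formula formed by the unmarked clauses. Let $A$ be the $\nu\times m$ matrix that
counts the occurrences of each literal in each clause. We call $\omega$ an
\emph{$s$-factor} if $A\omega=s\one$, and we let $Z$ be the number of $s$-factors.
Define the weights
\[
\pi(\Phi,\omega)=
\begin{cases}
\one\{A\omega=s\one\}/\E Z&\text{in the degree setting},\\
p^{|\omega|}\pb^{\,m-|\omega|}&\text{in the deletion setting}.
\end{cases}
\]
With $\xi=\omega-p\one$, put
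\[
W(\Phi)=\sum_\omega\pi(\Phi,\omega),\qquad
V(\Phi)=\sum_\omega\pi(\Phi,\omega)\,\xi\xi^T .
\]
We will show that $W$ and the operator norm $\norm V$ have bounded second moments.
In the deletion setting $W=1$ and $\norm V=p\pb$, so the next three lemmas concern
only the degree setting.

Second moments of the number of factors were computed in \cite{CFMR96} for $s=1$, in
\cite{PaP19} for a case with $s=2$, and in \cite{AdH26} for graphs. As in
\cite{AdH26}, we use a one-dimensional sum over the overlap. We need this sum to one
more order of accuracy.

Let $Y=|S\cap S'|$, where $S$ is a fixed and $S'$ a uniformly random $s$-subset of
$\{1,\dots,d\}$. It has support $\{0,\dots,s\}$, mean $t_0=sp$ and variance
$d^2p^2\pb^2/(d-1)$. For $t\in[0,s]$ define
\begin{gather*}
I(t)=\sup_\theta\big(\theta t-\ln\E e^{\theta Y}\big),\qquad
J(t)=s\,\kl\Big(\frac ts,p\Big)+r\,\kl\Big(\frac{s-t}r,p\Big),\\
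g(t)=I(t)-(1-1/k)J(t).
\end{gather*}
These functions are continuous on $[0,s]$ and smooth on $(0,s)$. They vanish at
$t_0$, as do their derivatives. Since $I''(t_0)=1/\Var Y$ and
$J''(t_0)=1/(dp^2\pb^2)$,
\begin{equation}\label{eq:g2}
g''(t_0)=\frac{1/k-1/d}{d\,p^2\pb^2}.
\end{equation}

\begin{lemma}\label{lem:dom}
There is an absolute constant $C_0$ for which each of {\rm(A)} and {\rm(B)} implies
that $d>k$ and that $g(t)>0$ for all $t\in[0,s]\setminus\{t_0\}$.
\end{lemma}
\begin{proof}
Assume (A). Hoeffding's comparison of sampling with and without replacement
\cite[Theorem~4]{Hoe63} gives $\E e^{\theta Y}\le(\pb+pe^\theta)^s$. Hence
$I(su)\ge s\,\kl(u,p)$, and $k\,g(su)\ge s\,g_1(u)$, where
\[
g_1(u)=\kl(u,p)-(k-1)\frac{\pb}p\,\kl\Big(\frac{p(1-u)}{\pb},p\Big).
\]
We have $g_1(p)=g_1'(p)=0$, and (A) says that $g_1(1)>0$. On $(0,1)$ the sign of
$g_1''(u)$ is that of $1-p(1-u)/\pb-(k-1)u$. This expression is non-increasing in
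$u$ and equals $1-kp$ at $u=p$. If $kp\ge1$, then $g_1$ is concave on $[p,1]$, which
contradicts $g_1(1)>0$. So $kp<1$, and $d>k$. Moreover, for some $u^*\in(p,1]$ the
function $g_1$ is strictly convex on $[0,u^*]$ and concave on $[u^*,1]$. It is
therefore positive except at $p$.

Assume (B). Then $d>k$, provided that $C_0\ge2$. For $t\in(0,s)$ define
$x\in(0,1)^d$ by $x_j=t/s$ for $j\in S$ and $x_j=(s-t)/r$ otherwise. Put
$y=x-p\one$, so that $\sum_jy_j=0$. Let $P_x$ be the probability that independent
Bernoulli variables with means $x_j$ sum to $s$, and let $P_p$ be this probability
when all means are $p$. The likelihood ratio of the two product measures at an
$s$-set $S'$ is $\exp(J(t)+\theta(|S\cap S'|-t))$, for some $\theta$ that depends
only on $t$. Averaging over $S'$ gives $P_x/P_p=e^{J(t)-\theta t}\,\E e^{\theta Y}$,
and so
\begin{equation}\label{eq:IJ}
I(t)\ge J(t)-\ln(P_x/P_p).
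\end{equation}
We claim that, for an absolute constant $C_1\ge1$,
\begin{equation}\label{eq:Px}
\ln(P_x/P_p)\le C_1\ln(s+1)\,\norm y^2/s .
\end{equation}
Put $\sigma^2=dp\pb\in[s/2,s]$. The standard estimate
\begin{equation}\label{eq:binom}
\binom M{\beta M}\ge\frac{e^{Mh(\beta)}}{\sqrt{8M\beta(1-\beta)}}\qquad(0<\beta<1)
\end{equation}
gives $P_p\ge1/(\sqrt8\,\sigma)$. This proves (\ref{eq:Px}) when
$\norm y^2\ge\sigma^2/2$.

Otherwise let $\zeta=e^{\mathrm i\vartheta}-1$ with $|\vartheta|\le\pi$, and let
$Q=\prod_j(1+(p+\alpha y_j)\zeta)$ with $\alpha\in[0,1]$. Write $Q_j$ and $Q_{jl}$
for this product with the indicated factors left out. Since $\sum_jy_j=0$,
\[
\frac{\partial Q}{\partial\alpha}
=\frac{\zeta}{2d}\sum_{j,l}(y_j-y_l)(Q_j-Q_l)
=-\frac{\alpha\zeta^2}{2d}\sum_{j\ne l}(y_j-y_l)^2Q_{jl}.
\]
Bernoulli variables with means $p+\alpha y_j$ have total variance
$\sigma^2-\alpha^2\norm y^2\ge\sigma^2/2$. The bound
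$|1+u\zeta|\le\exp(-2u(1-u)\sin^2(\vartheta/2))$ thus yields
$|Q_{jl}|\le\exp(1-\sigma^2\vartheta^2/\pi^2)$. Hence
$|\partial Q/\partial\alpha|\le\norm y^2\vartheta^2\exp(1-\sigma^2\vartheta^2/\pi^2)$.
By Fourier inversion, $|P_x-P_p|=O(\norm y^2/\sigma^3)$ with an absolute constant.
Dividing by $P_p$ proves (\ref{eq:Px}).

Finally, Taylor's formula and $p+\alpha y_j\le p+\alpha\pb$ give
\[
J(t)=\sum_j\kl(x_j,p)\ge\norm y^2\int_0^1\frac{1-\alpha}{p+\alpha\pb}\,d\alpha
=\norm y^2\sum_{j\ge0}\frac{\pb^{\,j}}{j+2}\ge\frac{\norm y^2}3\ln\frac1p .
\]
With $C_0=6C_1$, we obtain $g(t)\ge J(t)/(2k)$ from (B), (\ref{eq:IJ}) and
(\ref{eq:Px}). This extends to $t\in\{0,s\}$ by continuity.
\qed\end{proof}

Let $w(i)$ be the expected number of ordered pairs of $s$-factors with $i$ common
clauses, divided by $(\E Z)^2$. Since $d>k$ we have $m>\nu$. Put
\[
v=\frac{m^2p^2\pb^2}{m-\nu}=\Theta(n).
\]

\begin{lemma}\label{lem:overlap}
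We have $\sum_iw(i)=O(1)$ and $\sum_iw(i)\big((i-p^2m)^2-v\big)=O(1)$.
\end{lemma}
\begin{proof}
Let $H_M(j)=\binom{pM}j\binom{\pb M}{pM-j}/\binom M{pM}$. A fixed set of $pm$
clauses receives a uniformly random set of $pN$ clones, so
\begin{equation}\label{eq:EZ}
\E Z=\binom m{pm}\binom ds^\nu\Big/\binom N{pN}.
\end{equation}
There are $\binom m{pm}^2H_m(i)$ pairs of such sets with $i$ common clauses. Each
pair receives a uniformly random one of the $\binom N{pN}^2H_N(ki)$ pairs of clone
sets with $ki$ common clones. Among the latter,
$\binom ds^{2\nu}\prob(Y_1+\dots+Y_\nu=ki)$ pairs have $s$ clones of every literal
in both sets, where the $Y_j$ are independent copies of $Y$. Therefore
\[
w(i)=\frac{H_m(i)}{H_N(ki)}\;\prob(Y_1+\dots+Y_\nu=ki).
\]
Put $t=ki/\nu$. Stirling's formula and the Chernoff bound give
$w(i)\le\nu^{O(1)}e^{-\nu g(t)}$ for all $i$. For $t$ in a compact subset of
$(0,s)$, the saddle point expansion for large powers
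\cite[Theorem~VIII.8]{FlS09} states that, uniformly,
\[
\prob(Y_1+\dots+Y_\nu=t\nu)=\sqrt{I''(t)/(2\pi\nu)}\;e^{-\nu I(t)}\,(1+O(1/\nu)).
\]
So near $t_0$ we have $w(i)=\nu^{-1/2}R(t)e^{-\nu g(t)}(1+O(1/\nu))$, with $R$
smooth and positive.

Put $z=(i-p^2m)/\sqrt v$. By (\ref{eq:g2}), $\nu g''(t_0)(t-t_0)^2=z^2$ exactly. By
Lemma~\ref{lem:dom} and (\ref{eq:g2}), $g(t)\ge c(t-t_0)^2$ on $[0,s]$ for some
$c>0$. The terms with $|z|>\nu^{1/10}$ are thus smaller than any power of $1/\nu$.
For the other terms, Taylor expansion gives constants $\alpha_1,\alpha_3$ with
\[
w(i)=\frac{R(t_0)}{\sqrt\nu}\,e^{-z^2/2}
\Big(1+\frac{\alpha_1z+\alpha_3z^3}{\sqrt\nu}+O\Big(\frac{1+z^6}\nu\Big)\Big).
\]
The variable $z$ runs through a shifted lattice of spacing $v^{-1/2}$. By Poisson
summation, the lattice sum of a fixed polynomial times $e^{-z^2/2}$ is $\sqrt v$
times its integral, up to an exponentially small error. Hence $\sum_iw(i)=O(1)$. The
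Gaussian integrals of $z^2-1$ and of odd polynomials vanish, so
$\sum_iw(i)(z^2-1)=O(1/\nu)$. Multiplying by $v$ completes the proof.
\qed\end{proof}

Next we show that $A$ has almost full rank, even when $\Phi$ is biased by $W^2$.
Without the bias, this is the known fact that regular LDPC codes have nearly their
design rate \cite{MiC03}.

\begin{lemma}\label{lem:rank}
We have $\E\big(W^2(\nu-\mathrm{rank}\,A)\big)=O(1)$.
\end{lemma}
\begin{proof}
Call a set $X$ of literals \emph{even} if every clause has an even number of slots
filled from $X$. The rank modulo two is at most the real rank, so the number of even
sets is at least $2^{\nu-\mathrm{rank}\,A}$. Also $\E W^2=\sum_iw(i)=O(1)$. It is
therefore enough to bound the expected number of even sets for a uniformly random
triple $(\Phi,\omega,\omega')$ in which $\omega$ and $\omega'$ are $s$-factors of
$\Phi$.

The pair $(\omega,\omega')$ divides the clauses, and with them the slots and clones,
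into at most four non-empty classes. Condition on $\omega$, $\omega'$ and the class
of every clone. Then $\Phi$ consists of independent uniform bijections, one in each
class. Let class $j$ have $N_j$ clones, of which $y_j=\beta_jN_j$ belong to literals
in $X$.

Choose $X$ uniformly among the sets with given values $y_j$. Its entropy is at most
the sum of $h(\prob(l\in X))$ over the literals $l$. Divide each term equally among
the $d$ clones of $l$, and use the concavity of $h$ in each class. This shows that
there are at most $\exp(\frac1d\sum_jN_jh(\beta_j))$ such sets.

Now choose uniformly a set of $y_j$ slots of class $j$ that meets every clause
evenly, if there is one. Every slot lies in it with probability $\beta_j$, and the
last slot of a clause is determined by the others. So there are at most
$\exp((1-\frac1k)N_jh(\beta_j))$ such sets. For fixed $X$, the slots of class $j$
filled from $X$ form a uniformly random $y_j$-set.

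Combine these two counts with (\ref{eq:binom}) and with
$N_jh(\beta_j)\ge\min(y_j,N_j-y_j)$. The expected number of even sets is at most
\[
\Big(2\sum_{y\ge0}\big(1+\sqrt{8y}\big)\,e^{-(1/k-1/d)y}\Big)^4 ,
\]
which is finite because $d>k$.
\qed\end{proof}

The overlap variance $v$ is exactly the value that one would get if $\xi$ were
isotropic in a space of dimension $m-\nu$. This forces $V$ to be close to a multiple
of a projection. Comparison with an explicit matrix has also been used to bound
covariance matrices of spin glasses \cite{ElG24}.

\begin{lemma}\label{lem:cov}
In both settings, $\E W^2=O(1)$ and $\E\norm V^2=O(1)$.
\end{lemma}
\begin{proof}
Only the bound on $V$ in the degree setting remains. Let $\Pi$ be the orthogonal
projection onto $\ker A$. Every $s$-factor has $A\xi=0$ and $\norm\xi^2=mp\pb$, so
$\tr(V\Pi)=Wmp\pb$. With $\gamma=mp\pb/(m-\nu)=O(1)$, the Frobenius norm satisfies
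\begin{align*}
\norm{V-\gamma W\Pi}_F^2
&=\tr V^2-2\gamma W^2mp\pb+\gamma^2W^2(m-\mathrm{rank}\,A)\\
&=\tr V^2-vW^2+\gamma^2W^2(\nu-\mathrm{rank}\,A).
\end{align*}
Two $s$-factors with $i$ common clauses have $\xi^T\xi'=i-p^2m$. Hence
$\E(\tr V^2-vW^2)$ is the second sum in Lemma~\ref{lem:overlap}. By that lemma and
Lemma~\ref{lem:rank}, $\E\norm{V-\gamma W\Pi}_F^2=O(1)$. It remains to note that
$\norm V\le\gamma W+\norm{V-\gamma W\Pi}_F$.
\qed\end{proof}

In the next section we apply this bound to subformulas with an arbitrary property.

\section{Reduction to Short Cycles via Transpositions}

Let $\varphi$ be the indicator function of any property, and put
\begin{equation}\label{eq:Psi}
\Psi(\Phi)=\sum_\omega\pi(\Phi,\omega)\,\varphi(\Phi\setminus\omega).
\end{equation}
Thus $0\le\Psi\le W$. Let $\Phi^{ij}$ be $\Phi$ with the contents of slots $i$ and
$j$ exchanged. For functions of $\Phi$ define $\langle f,f'\rangle=\E(ff')$ and
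\[
\cL f(\Phi)=\frac1N\sum_{i,j=1}^N\big(f(\Phi)-f(\Phi^{ij})\big).
\]

\begin{lemma}\label{lem:energy}
There is a constant $C_2$, independent of $n$ and $\varphi$, such that
$\langle\Psi,\cL\Psi\rangle\le C_2$.
\end{lemma}
\begin{proof}
Let $\Delta=\Delta(\Phi)$ be the symmetric $N\times N$ matrix with entries
$\Psi(\Phi)-\Psi(\Phi^{ij})$. Then
\[
\mathcal E:=\langle\Psi,\cL\Psi\rangle
=\frac1N\E\big(\Psi\,\one^T\!\Delta\one\big)=\frac1{2N}\E\norm\Delta_F^2 .
\]
Let $\hat\omega,\hat\xi\in\mathbb R^N$ be obtained from $\omega,\xi$ by copying the
entry of each clause to its $k$ slots. If the slots $i$ and $j$ both lie in marked
clauses, then the involution $\Phi\mapsto\Phi^{ij}$ preserves $\pi(\Phi,\omega)$ and
$\Phi\setminus\omega$, and it changes the sign of $\Delta_{ij}$. Therefore
\[
\E\sum_\omega\pi(\Phi,\omega)\,\varphi(\Phi\setminus\omega)\,
\hat\omega^T\!\Delta\hat\omega=0 .
\]
On the other hand,
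\[
\big|\hat\omega^T\!\Delta\hat\omega-p^2\one^T\!\Delta\one\big|
=\big|(\hat\omega+p\one)^T\!\Delta\hat\xi\big|\le2\sqrt N\,\norm{\Delta\hat\xi}.
\]
The matrix $\sum_\omega\pi\,\hat\xi\hat\xi^T$ has norm $k\norm V$, so
$\sum_\omega\pi\norm{\Delta\hat\xi}^2\le k\norm V\norm\Delta_F^2$. We apply the
Cauchy--Schwarz inequality, first in $\omega$ and then in $\Phi$:
\begin{align*}
p^2N\mathcal E&\le2\sqrt N\;\E\sum_\omega\pi\norm{\Delta\hat\xi}
\le2\sqrt N\;\E\Big(\sqrt{kW\norm V}\;\norm\Delta_F\Big)\\
&\le2\sqrt N\,\sqrt{k\,\E(W\norm V)}\,\sqrt{2N\mathcal E}.
\end{align*}
Thus $\mathcal E\le8kp^{-4}\,\E(W\norm V)$, which is bounded by
Lemma~\ref{lem:cov}.
\qed\end{proof}

We now state two standard facts about the symmetric group $S_N$, with which we
identify the set of bijections. The space of functions on $S_N$ is the orthogonal
sum of its isotypic components. There is one for each Young diagram with $N$ boxes,
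and each is invariant under left and right translations.

\begin{lemma}[\cite{DiS81}; {\cite[Theorem~7]{EFP11}}]\label{lem:SN}
The sum of all transpositions acts on an isotypic component as the sum, over the
boxes of its diagram, of column index minus row index. The components whose first
row has at least $N-D$ boxes together span the same space $\mathcal P_D$ as the
indicators of the events $\{\Phi(i_1)=u_1,\dots,\Phi(i_D)=u_D\}$.
\end{lemma}

Fix $D\ge1$. Let $\cG$ be the event that every ball of radius $3D$ in the bipartite
multigraph of $\Phi$ contains at most one cycle. The expected number of subgraphs of
bounded size with more edges than nodes is $O(1/n)$, so $\prob(\cG)\to1$. The next
lemma is a form of small subgraph conditioning that requires no variance computation
for $\Psi$. For low-degree polynomials of random regular graphs in a different
context, see \cite{Yu26}.

\begin{lemma}\label{lem:local}
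Let $\psi(c)=\E(\Psi\mid c_D(\Phi)=c,\ \cG)$. Then, for large $n$,
\[
\E\Big(\big(\Psi-\psi(c_D(\Phi))\big)^2\,\one_\cG\Big)\le C_2/D .
\]
\end{lemma}
\begin{proof}
If the first row of a diagram has $N-j$ boxes, then the scalar in Lemma~\ref{lem:SN}
is at most $N(N-j-1)/2$. So $\cL$ has eigenvalue at least $j$ on that component. By
Lemma~\ref{lem:energy}, the orthogonal projection $\Psi_D$ of $\Psi$ onto
$\mathcal P_D$ satisfies $\E(\Psi-\Psi_D)^2\le C_2/D$. Conditional expectation
minimizes the mean square error. It is thus enough to show that $\Psi_D$ is a
function of $c_D(\Phi)$ on $\cG$.

Let $\Gamma$ be the group of relabellings of slots and clones that respect the
partitions into clauses, literals and variables. The function $\Psi$ is
$\Gamma$-invariant, and hence so is $\Psi_D$. Averaging over $\Gamma$ expresses
$\Psi_D$ as a linear combination of the functions
$\#\{\gamma\in\Gamma:\gamma P\subseteq\Phi\}$, where $P$ is a partial bijection of
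size $D$.

Such a $P$ spans a \emph{pattern}, by which we mean a bipartite multigraph together
with the relation ``same literal'' on the edges at each variable. An embedding of a
pattern is injective on nodes and edges, and preserves this relation and its
negation. Every embedding of the pattern of $P$ in $\Phi$ is induced by the same
number of elements of $\Gamma$. So $\Psi_D$ is determined by the numbers of
embeddings of patterns with at most $D$ edges.

The product of the embedding numbers of two patterns equals that of their disjoint
union, plus those of patterns in which they overlap. The latter have fewer
components and no more edges. By induction, connected patterns suffice. Their
embedding numbers are determined by the multiset of isomorphism types of the balls
of radius $D$ around the variables.

By regularity, all of these balls that are trees are isomorphic. On $\cG$, each
other ball contains exactly one cycle, which has length at most $D$, and the ball
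lies within distance $2D$ of that cycle. Again on $\cG$, this neighbourhood of the
cycle consists of the cycle with regular trees attached, so it is determined by the
type of the cycle. Hence $c_D(\Phi)$ determines the multiset of balls.
\qed\end{proof}

To compute $\psi$ we use the \emph{planted} law $\prob^*$, which gives the pair
$(\Phi,\omega)$ probability $\pi(\Phi,\omega)/N!$. In the degree setting it is
generated by marking $pm$ random clauses and $s$ random clones of every literal, and
then matching the marked and the unmarked parts separately. In both settings
$\Phi\setminus\omega$ has the law of $\Theta$. Given $\omega$ and the contents of
the unmarked slots, the marked slots receive the remaining clones in uniformly
random order.

For a type $\tau$ of length $\ell$ that consists of $|\tau|$ words, one of which is
$\eta$, put
\[
\lambda_\tau(d)=\frac{|\tau|}{2\ell}\,(k-1)^\ell\prod_{i=1}^\ell(d-\eta_i),\qquad
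\lambda_\tau=\lambda_\tau(d),\qquad
\lambda^*_\tau=(1+\varepsilon_\tau)\lambda_\tau .
\]
In the degree setting let $\mu_\tau=\lambda_\tau(r)$ and
$\varepsilon_\tau=\prod_i(-\eta_i/(d-1))$. In the deletion setting let
$\mu_\tau=\pb^{\,\ell}\lambda_\tau$ and $\varepsilon_\tau=0$. We write $\Po_\lambda$
for the law of independent Poisson variables with means $\lambda_\tau$, the index
set being clear from the argument.

\begin{lemma}\label{lem:poisson}
For fixed $D$, the laws of $c_D(\Phi_d)$ and $c_D(\Theta)$ converge to $\Po_\lambda$
and $\Po_\mu$, with all moments. For fixed vectors $x\le y$, uniformly in $\varphi$,
\begin{multline*}
\E^*\big(\varphi(\Phi\setminus\omega)\,\one\{c_D(\Phi\setminus\omega)=x,\ c_D(\Phi)=y\}\big)\\
=\E\big(\varphi(\Theta)\,\one\{c_D(\Theta)=x\}\big)\,\Po_{\lambda^*-\mu}(y-x)+o(1).
\end{multline*}
Moreover $0<\mu_\tau\le2\pb^{\,\ell}\lambda^*_\tau$ for all $\tau$, and
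$\mu_\tau<\lambda^*_\tau$ if $\ell\ge2$.
\end{lemma}
\begin{proof}
We use the method of factorial moments, as in \cite{Wor99}. Under $\prob^*$, let
$\mathcal F$ be generated by $\omega$ and the contents of the unmarked slots. Given
$\mathcal F$, fill the marked slots twice, independently, and regard the two copies
of a marked clause as different nodes. For each type, count the cycles without
marked clauses, the further cycles created by the first filling, and the further
cycles created by the second filling.

Any $j$ prescribed edges are present with probability $O(n^{-j})$. So tuples of
distinct cycles that are not disjoint contribute $O(1/n)$ to a joint factorial
moment. Disjoint tuples contribute the product of the means, up to $o(1)$. Hence all
these counts converge, with their moments, to independent Poisson variables. The
same argument applies to $\Phi_d$.

To find the means, follow a rooted oriented cycle. In $\Phi_d$ there are $k-1$ ways
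to leave a clause and $d-\eta_i$ ways to leave the $i$th variable. The number of
starting slots cancels against the probability of closing the cycle. This gives
$\lambda_\tau$, and it settles the deletion setting.

In the degree setting, prescribe the marks $\chi_i\in\{0,1\}$ of the clauses along
the cycle, and put $d_0=r$, $d_1=s$. The same count gives
\[
(k-1)^\ell\prod_{i=1}^\ell\big(d_{\chi_{i+1}}-\eta_i\one\{\chi_i=\chi_{i+1}\}\big),
\qquad\chi_{\ell+1}=\chi_1 .
\]
The term $\chi=0$ yields $\mu_\tau$. The $2\times2$ matrix with both rows equal to
$(r,s)$ has eigenvalues $d$ and $0$. So the sum over $\chi$, which is a trace, equals
$(k-1)^\ell(\prod_i(d-\eta_i)+\prod_i(-\eta_i))$. This yields $\lambda^*_\tau$. If
$\ell\ge2$, the terms with exactly one mark are positive, and so
$\mu_\tau<\lambda^*_\tau$. Also $\mu_\tau\le\pb^{\,\ell}\lambda_\tau$ and
$|\varepsilon_\tau|\le1/2$.

Finally, let $Q$ be the conditional probability, given $\mathcal F$, that one filling
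creates exactly $y-x$ further cycles. The two fillings show that $\E^*Q$ and
$\E^*Q^2$ converge to $\Po_{\lambda^*-\mu}(y-x)$ and to its square. So $Q$ converges
to this constant in mean square, which gives the displayed formula.
\qed\end{proof}

In the next section we combine these lemmas.

\section{Sharpness of Thresholds}

\begin{theorem}\label{thm:main}
In the degree setting and in the deletion setting there is a constant $C=C(k,d,p)$
for which the following holds. Let $0<\delta<1$, let $L\ge C\ln(2/\delta)$ be an
integer, and let $a\le a'$ be $L$-profiles. Then there is $n_0$ such that the
implication {\rm(\ref{eq:main})} holds for all $n\ge n_0$ and all increasing
properties $\cB$.
\end{theorem}
\begin{proof}
In the degree setting, the types of length $\ell$ contribute
$\frac1{2\ell}\big(\frac{k-1}{d-1}\big)^\ell$ to
$\sum_\tau\lambda_\tau\varepsilon_\tau^2$, and $d>k$. So in both settings we can
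choose $C$ such that
\begin{equation}\label{eq:L}
\pb^{\,L}\le\frac{\delta^3}{16},\qquad
\exp\Big(\sum_{\tau:\,\ell>L}\lambda_\tau\varepsilon_\tau^2\Big)-1\le\frac{\delta^2}{64}.
\end{equation}
Put
\[
\rho=\frac{\Po_\mu(a)\,\Po_{\lambda^*-\mu}(a'-a)}{\Po_\lambda(a')},\qquad
\kappa=\frac{\rho\delta}{10}.
\]
These numbers are positive by Lemma~\ref{lem:poisson}, since profiles vanish at
length one. Fix $D>L$ with $C_2/(D\kappa^2)\le\delta\,\Po_\lambda(a')/4$. None of
these choices depends on $\cB$ or $n$.

Let $\varphi$ be the indicator of the formulas in $\cB$ with $c_L=a$, and define
$\Psi$ by (\ref{eq:Psi}). We show that, for large $n$, the hypothesis of
(\ref{eq:main}) implies
\begin{equation}\label{eq:many}
\prob\big(\Psi\ge\kappa\mid c_L(\Phi)=a'\big)\ge1-\delta .
\end{equation}
This suffices. Indeed, if $\Psi>0$, then $\Phi$ has a subformula in $\cB$, and so
$\Phi\in\cB$.

Suppose that there are counterexamples $\cB=\cB_n$ for infinitely many $n$. Below,
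$x$ and $y$ are vectors indexed by the types with $L<\ell\le D$. Along a subsequence,
the limit
\[
F(x)=\lim\prob\big(\Theta\in\cB\mid c_D(\Theta)=(a,x)\big)
\]
exists for every $x$. Let $X$ have law $\Po_\mu$, and let $X^*-X$ be independent of
$X$ with law $\Po_{\lambda^*-\mu}$. Then $\E F(X)\ge\delta$. Put
\[
F^*(y)=\E\big(F(X)\mid X^*=y\big),\qquad
\Lambda(y)=\Po_{\lambda^*}(y)/\Po_\lambda(y).
\]
By the definition of $\prob^*$ and Lemma~\ref{lem:poisson},
\[
\E\big(\Psi\,\one\{c_D(\Phi)=(a',y)\}\big)\longrightarrow
\Po_\mu(a)\,\Po_{\lambda^*-\mu}(a'-a)\,\Po_{\lambda^*}(y)\,F^*(y).
\]
Since $\E W^2=O(1)$, the complement of $\cG$ contributes $o(1)$ to this expectation.
Hence the function of Lemma~\ref{lem:local} satisfies, for every $y$,
\begin{equation}\label{eq:psi}
\psi(a',y)\longrightarrow\rho\,\Lambda(y)\,F^*(y).
\end{equation}

We now show that $F^*$ is nearly constant. Put
$\theta_\tau=\mu_\tau/\lambda^*_\tau$. Given $X^*$, the coordinates $X_\tau$ are
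independent and binomial with parameters $X^*_\tau$ and $\theta_\tau$. Therefore
\[
\E\Big(\prod_\tau(1+z_\tau)^{X_\tau}e^{-\mu_\tau z_\tau}\Bigm|X^*\Big)
=\prod_\tau(1+\theta_\tau z_\tau)^{X^*_\tau}e^{-\lambda^*_\tau\theta_\tau z_\tau}.
\]
The coefficients of the monomials $\prod_\tau z_\tau^{j_\tau}$ in the product on the
left are the Charlier polynomials. They form an orthogonal basis, with squared norms
$\prod_\tau\mu_\tau^{j_\tau}/j_\tau!$. By the display, their conditional
expectations are again orthogonal, and the squared norms are multiplied by
$\prod_\tau\theta_\tau^{j_\tau}$. It follows that
\[
\Var F^*(X^*)\le\max_\tau\theta_\tau\cdot\Var F(X)\le\pb^{\,L}/2 .
\]
By (\ref{eq:L}) and Chebyshev's inequality, $\Po_{\lambda^*}(F^*<\delta/2)\le\delta/8$.

The variance of $\Lambda$ under $\Po_\lambda$ is at most $\delta^2/64$, by
(\ref{eq:L}). So $\Po_\lambda(\Lambda<1/2)\le\delta/16$, and the total variation
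distance between $\Po_\lambda$ and $\Po_{\lambda^*}$ is at most $\delta/16$.
Altogether, $\Po_\lambda(\Lambda F^*<\delta/4)\le\delta/4$. With (\ref{eq:psi}) this
gives
\[
\prob\big(\psi(c_D(\Phi))<2\kappa\mid c_L(\Phi)=a'\big)\le\delta/4+o(1).
\]
By Lemma~\ref{lem:local} and the choice of $D$, the conditional probability that
$|\Psi-\psi(c_D(\Phi))|>\kappa$ is also at most $\delta/4+o(1)$. So (\ref{eq:many})
holds for large $n$ in the subsequence, which is a contradiction.
\qed\end{proof}

Part (i) of the following corollary has the form of Friedgut's theorem: between
$\Theta$ and $\Phi_d$, an increasing property is bracketed by one that asks only for
the presence of short cycles. Part (ii) is the form needed after a second moment
argument. The condition ``simple'' always refers to the formula in question.

\begin{corollary}\label{cor:friedgut}
In either setting, for every $\delta>0$ there is $L$ such that the following hold
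for all large $n$.
\begin{enumerate}
\item[{\rm(i)}] For every increasing property $\cB$ there is an upward closed set
$\mathcal U$ of $L$-profiles with
\begin{align*}
\prob\big(\Theta\in\cB,\ c_L(\Theta)\notin\mathcal U\mid\text{\rm simple}\big)&\le2\delta,\\
\prob\big(\Phi_d\notin\cB,\ c_L(\Phi_d)\in\mathcal U\mid\text{\rm simple}\big)&\le2\delta .
\end{align*}
\item[{\rm(ii)}] If $\mathcal A$ is a decreasing property and
$\prob(\Phi_d\in\mathcal A\mid\text{\rm simple})>2\delta$, then
$\prob(\Theta\in\mathcal A\mid c_L(\Theta)=0)>1-\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $L$ as in Theorem~\ref{thm:main}. Choose a finite set $\mathcal K$ of profiles,
containing $0$, that has conditional probability at least $1-\delta$ in both models
for large $n$. Let $\mathcal U$ be the upward closure of the set of
$a\in\mathcal K$ with $\prob(\Theta\in\cB\mid c_L(\Theta)=a)\ge\delta$. The first
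bound in (i) is immediate. The second follows from Theorem~\ref{thm:main}, applied
to the finitely many pairs $a\le a'$ in $\mathcal K$. For (ii), let $\cB$ be the
complement of $\mathcal A$. If the conclusion fails, then $0\in\mathcal U$. So
$\mathcal U$ contains every profile, and the second bound contradicts the hypothesis.
\qed\end{proof}

For a step of one degree, the range of Theorem~\ref{thm:main} is exact.

\begin{proposition}
Let $r\ge2$, $s=1$ and $\Theta=\Phi_r$. The conclusion of Theorem~\ref{thm:main}
holds if and only if {\rm(A)} holds.
\end{proposition}
\begin{proof}
Here (A) says that $\ln d-(k-1)(d-1)\ln\frac d{d-1}$ is positive. This number is
never zero, because $d$ and $d-1\ge2$ are coprime. By (\ref{eq:EZ}) it equals
$\lim\frac k\nu\ln\E Z$. So $\E Z\to0$ if (A) fails. The increasing property of
having a subformula in which every literal occurs exactly $r$ times then has
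probability one at degree $r$ and probability $o(1)$ at degree $r+1$.
\qed\end{proof}

Finally we show that short cycles do not matter for the standard constraint
problems. A \emph{solution} will mean one of the following:
\begin{itemize}
\item a satisfying assignment, where $b=2$ and $k\ge3$;
\item an NAE-satisfying assignment, where $b=2$ and $k\ge3$;
\item a $q$-colouring without monochromatic edges, where $b=1$, $q\ge2$ and
$(k,q)\ne(2,2)$.
\end{itemize}
We refer to the truth value of a literal as its colour, and each clone has the
colour of its literal. The last step of the next proof adapts the argument by which
small subformulas are ruled out in the uniform model \cite{Fri99,AcF99,Fri05}.

\begin{theorem}\label{thm:csp}
In either setting, and for each of these three notions of solution, if
$\liminf\prob(\Phi_d\text{ has a solution}\mid\text{\rm simple})>0$, then
$\prob(\Theta\text{ has a solution}\mid\text{\rm simple})\to1$. The same holds along
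any sequence of values of $n$.
\end{theorem}
\begin{proof}
Let $\cB$ be the property of having no solution, and suppose that the conclusion
fails. Both formulas are simple with probability bounded away from zero. So there is
$\delta>0$ such that, along a subsequence,
\begin{equation}\label{eq:contra}
\prob(\Theta\text{ simple},\ \Theta\in\cB)\ge2\delta,\qquad
\prob(\Phi\text{ simple},\ \Phi\notin\cB)\ge6\delta .
\end{equation}
Take $L$ as in Theorem~\ref{thm:main}. By tightness of $c_L(\Theta)$, along a further
subsequence some fixed profile $a$ satisfies the hypothesis of (\ref{eq:main}).

\emph{Step 1: deleting a few clauses.} Let $K$ be a large constant, to be chosen
later, and let $e_1,\dots,e_K$ be independent uniformly random clauses. Take $\Psi$
as in (\ref{eq:many}). Let $\Psi'$ be the same sum with the additional factor
$p^{-K}\prod_j\omega_{e_j}$ in each term. Averaging over the $e_j$ gives
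\begin{multline*}
\E(\Psi'-\Psi)^2\le\E\sum_{\omega,\omega'}\pi(\Phi,\omega)\pi(\Phi,\omega')\\
\times\Big|\Big(\frac{\omega^T\omega'}{p^2m}\Big)^K
-\Big(\frac{|\omega|}{pm}\Big)^K-\Big(\frac{|\omega'|}{pm}\Big)^K+1\Big| .
\end{multline*}
This tends to zero, by Lemma~\ref{lem:overlap} in the degree setting and by the law
of large numbers in the deletion setting. If $\Psi'>0$, then $\Phi$ stays in $\cB$
when $e_1,\dots,e_K$ are deleted. Let $\mathcal S$ be the event that $\Phi$ is simple
and has a solution after this deletion. By (\ref{eq:many}),
$\prob(\mathcal S\mid c_L(\Phi)=a')\le\delta+o(1)$ for every fixed vector $a'\ge a$.

Let $\Phi^\circ$ be $\Phi$ conditioned to contain one fixed family of disjoint
cycles, with $a_\tau$ cycles of each type $\tau$. Up to relabelling, its law is that
of $\Phi$ biased by the number of such families. This number is at most
$\prod_\tau\binom{c_L(\Phi)_\tau}{a_\tau}$, with equality w.h.p., and it is uniformly
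integrable by Lemma~\ref{lem:poisson}. Hence $\mathcal S$ has probability at most
$\delta+o(1)$ for $\Phi^\circ$ as well.

\emph{Step 2: cutting out the cycles.} Let $U$ be the set of variables on the fixed
cycles. W.h.p.\ exactly $(bd-1)|U|$ clauses of $\Phi^\circ$ meet $U$, the $e_j$ are
$K$ further clauses, and none of these clauses repeats a variable. Call a slot a
\emph{boundary slot} if its clause meets $U$ and its own variable is not in $U$.
There are $M=k(bd-1)|U|-bd|U|$ boundary slots.

Delete $U$, the clauses that meet $U$, and $e_1,\dots,e_K$. Let $\Phi^-$ be the
remaining formula, and let $R$ be the set of the $M+kK$ unused clones outside $U$.
The slots of $\Phi^-$ are filled by a uniformly random injection into the clones
outside $U$. Given $\Phi^-$, the boundary slots hold a uniformly random $M$-tuple of
distinct elements of $R$.

Fix an assignment to $U$. If $k=2$, take a proper colouring of the cycles, which
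exists because $q\ge3$ and $a$ has no cycles of length one. Give the $j$th boundary
slot a forbidden colour $f_j$. For satisfiability this is ``false''. Otherwise it is
the colour of a literal of $U$ in the same clause. We number the boundary slots so
that $(f_1,\dots,f_M)$ is a fixed sequence. If every boundary slot avoids its
forbidden colour, then all clauses that meet $U$ are satisfied. Also, a clause all of
whose literals have colour $f_j$ is violated.

Call $(u_1,\dots,u_M)\in R^M$ \emph{fatal} if every solution of $\Phi^-$ gives colour
$f_j$ to $u_j$ for some $j$. If $\Phi^-$ is simple and the boundary tuple is not
fatal, then $\mathcal S$ occurs. Call $\Phi^-$ \emph{loose} if it is simple and fewer
than half of the tuples in $R^M$ are fatal. For large $K$, at least a third of the
tuples of distinct elements are then not fatal. Step 1 therefore gives
\[
\prob(\Phi^-\text{ is loose})\le3\delta+o(1).
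\]

\emph{Step 3: replacing the cycles by random clauses.} In the unconditioned formula
$\Phi$, w.h.p.\ exactly $bd|U|$ clauses meet $U$. Delete $U$, these clauses, and the
first $K-|U|$ other clauses. What remains has the law of $\Phi^-$, up to the
numbering of its clauses. Given it, those $K-|U|$ clauses are filled with uniformly
random distinct elements of $R$.

Suppose that at least half of the tuples in $R^M$ are fatal. Draw $u_{j,i}\in R$
independently and uniformly, for $j\le M$ and $i\le k$. By $M$ applications of
Jensen's inequality, all $k^M$ tuples $(u_{1,i_1},\dots,u_{M,i_M})$ are fatal with
probability at least $2^{-k^M}$. In that case $\Phi^-$ has no solution that also
satisfies the $M$ clauses $(u_{j,1},\dots,u_{j,k})$. Indeed, such a solution would
give some element of the $j$th clause a colour other than $f_j$, for every $j$, and
these elements would form a tuple that is not fatal.

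Choose $T$ with $(1-2^{-k^M})^T\le\delta$. Then choose $K\ge|U|+TM$ so large that
drawing $kMT$ elements of $R$ with and without replacement differ by at most $\delta$
in total variation. Using $T$ disjoint groups of $M$ clauses, we obtain
\[
\prob(\Phi\text{ simple},\ \Phi\notin\cB)
\le\prob(\Phi^-\text{ is loose})+2\delta+o(1)\le5\delta+o(1).
\]
This contradicts (\ref{eq:contra}).
\qed\end{proof}

For graphs, parallel edges are absent with probability bounded away from zero. So
Theorem~\ref{thm:csp} also applies to uniformly random regular graphs in the usual
sense. Thus for every $q\ge3$, along any sequence of even $n$, there is at most one
degree $d\ge2$ at which the probability of $q$-colourability stays bounded away from
zero and one.

For $k=2,3,4,5,6$, the least degree $d$ at which (A) permits $s=1$ is
$3,7,19,53,146$. These are the thresholds for perfect matchings found in
\cite{CFMR96}. The satisfiability threshold lies at degree about $k2^{k-1}\ln2$,
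which for large $k$ is below this range. At such degrees and for large $k$,
condition (B) holds with an absolute constant $s$. This corresponds to a loss of
$O(1/k)$ in the clause density. The deletion setting is available for every $k$.

Some loss is unavoidable for general properties, because any set of isomorphism
classes of $d$-regular formulas is the $d$-regular part of an increasing property.
We have not treated the model of \cite{RARS10} with two different literal degrees,
nor constraints that depend on the order of the slots or carry random labels. In
those models the numbers of small trees fluctuate as well, and
Lemma~\ref{lem:local} would have to take them into account. It would also be
interesting to extend Theorem~\ref{thm:main} to all parameters for which $s$-factors
exist w.h.p.

\end{document}
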